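# Adaptive wavelet deconvolution under every polynomial strong mixing rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a bounded, compactly supported density from observations blurred by ordinary smooth noise. The strong mixing coefficients of the observations are $O(m^{-a})$, where $a>0$ is known but may be arbitrarily small (for $a=1$ we ask for summability). No assumption is made on joint densities. We construct a wavelet estimator with rank dependent thresholds which adapts over Besov balls, and we bound its $\mathbb L^\nu$ errors, $1\le\nu\le\infty$, outside an event of probability $O(n^{-a})$. For $a=2$ it already removes the logarithm from Chesneau's theorem on exponentially mixing sequences. For $a<1$ the exponent $a/(1+a)$ takes the place of $1/2$. When signal and noise are only required to be independent at each time, we prove matching lower bounds for $s>1/p$, apart from one boundary case and with slightly more regularity of the noise if $a>1$.

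**Key words and phrases:** Deconvolution, Strong mixing, Long-range dependence, Adaptivity, Wavelets, Minimax rates.

**AMS 2000 Subject Classifications:** 62G07, 62G20.

## 1 Introduction

We observe $Y_1,\dots,Y_n$ from a strictly stationary process
$$Y_v=X_v+\epsilon_v,\qquad v\in\mathbb Z.\tag{1.1}$$
For each $v$, the variables $X_v$ and $\epsilon_v$ are independent, with densities $f$ and $g$. The density $g$ is known and ordinary smooth of order $\delta$, and we wish to recover $f$. The two *processes* $(X_v)$ and $(\epsilon_v)$ need not be independent.

Wavelet methods for independent data are studied in [9], and a linear one for mixing data in [17]. Chesneau [3, Theorem 5.2] assumes independent processes, bounded joint densities and mixing coefficients of order $\exp(-cm^\theta)$. He shows that hard thresholding has a mean integrated square error (MISE) of order at most
$$\big((\ln n)^{1+1/\theta}/n\big)^{2s/(2s+2\delta+1)}$$
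over Besov balls. In [4] the factor $(\ln n)^{1+1/\theta}$ is lowered to $\ln n$, still under exponential mixing. Comte, Dedecker and Taupin [5] obtain the i.i.d. rate adaptively over Sobolev balls when the errors are i.i.d. and $(X_v)$ is $\beta$-mixing with exponent above $2+2/(2\delta+1)$.

For direct observations, adaptive $\mathbb L^\nu$ bounds under $\beta$-mixing are given in [15]. Under strong mixing, [2] reaches the i.i.d. rate up to a logarithm when $a>5$. The $\mathbb L^\nu$ bounds of [6] allow long-range dependence, but concern classical non-adaptive estimators. All the adaptive results just cited require summable coefficients.

We make three contributions.

1. We give an adaptive upper bound for every known $a>0$, with no condition on joint densities. It holds in $\mathbb L^\nu$ over Besov balls with $s>1/p$ or $p\ge\nu$, for $s$ up to any prescribed value. With $a=2$ it gives the MISE $n^{-2s/(2s+2\delta+1)}$ in the range of [3]. With $a<1$ it gives, over Hölder balls, the minimax MISE
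$$n^{-2as/((1+a)(s+\delta)+a)}+n^{-a},$$
with no logarithm unless the two exponents coincide.

2. We prove that both the radius and the failure probability in this bound have the optimal order in (1.1). This needs $s>1/p$, excludes one boundary case, and uses more derivatives of the Fourier transform of $g$ if $a>1$. For $a\le1$, bounded joint densities do not improve the rates.

3. We show that slow mixing remains costly when the two processes are independent, as in [3]. For Laplace errors the i.i.d. rate is then unattainable, even in probability, if $a<(s+2)/(s+3)$. In this smaller model our upper and lower bounds do not always match.

The main tool is a dimension-free inequality for the characteristic functions of all the empirical coefficients of one level (Lemma 6.3). It controls the *ordered* errors, which allows us to cut down the few coefficients spoiled by long dependent stretches.

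Several ingredients are borrowed. Medians of block means go back to [12]; see [11] for strong mixing. Rank dependent thresholds are used for Gaussian noise in [1] and [14]. The scale $n^{1/(1+a)}$ for a single slowly mixing sum is known from the Fuk–Nagaev inequalities of [13]. Chains with long holding times are classical counterexamples, see [8].

Section 2 lists the assumptions and Section 3 fixes the wavelet notation. Section 4 defines the estimator. The results are stated in Section 5 and proved in Section 6.

## 2 Assumptions on the model

### 2.1 Assumptions on $f$ and $g$

For known $\Omega$ and $F$,
$$\operatorname{supp}f\subseteq[-\Omega,\Omega],\qquad f\le F.\tag{2.1}$$
Write $\mathcal Fh(t)=\int h(y)e^{-ity}dy$. We assume that, for some $\delta\ge1$ and all $t\in\mathbb R$,
$$|\mathcal Fg(t)|\ge c(1+|t|)^{-\delta},\tag{2.2}$$
$$|(\mathcal Fg)^{(\ell)}(t)|\le C(1+|t|)^{-\delta-\ell},\qquad \ell=0,1,2.\tag{2.3}$$
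The Laplace density, with $\delta=2$, satisfies (2.2), and (2.3) for every $\ell$.

### 2.2 Dependence assumptions

Put $\alpha_0=1$ and, for $m\ge1$,
$$\alpha_m=\sup\big\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|:\ E\in\sigma(Y_v,v\le0),\ E'\in\sigma(Y_v,v\ge m)\big\}.$$
Our only dependence assumption is that, for known $a,A>0$,
$$\alpha_m\le Am^{-a}\quad(m\ge1),\qquad\text{and also}\quad\sum_{m\ge1}\alpha_m\le A\quad\text{if }a=1.\tag{2.4}$$
Two exponents are attached to $a$:
$$\gamma=\min\Big\{\frac a{1+a},\frac12\Big\},\qquad\rho=\max\{1+a,2a\}.$$

Let $q=f\star g$ be the density of $Y_0$. A condition of the following type on the densities $q_m$ of $(Y_0,Y_m)$ is needed in [3]:
$$\sup_{m\ge1}\sup_{x,y}|q_m(x,y)-q(x)q(y)|\le C.\tag{2.5}$$
Here it serves only to strengthen the lower bounds.

## 3 Wavelets and Besov balls

Fix any $s_{\max}>0$ and an integer $N>s_{\max}+2\delta+3$. Let $\phi,\psi$ be Daubechies wavelets on $\mathbb R$ of class $\mathcal C^N$, where $\psi$ has at least $N$ vanishing moments. Put $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$.

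For $j\ge0$, let $\Lambda_j$ index the $\psi_{j,k}$ whose support meets $[-\Omega,\Omega]$. The translates of $\phi$ whose support meets this interval are added to level $0$ and are also written $\psi_{0,k}$. Then $D_j=\#\Lambda_j$ is of order $2^j$, and
$$f=\sum_{j\ge0}\sum_{k\in\Lambda_j}\beta_{j,k}\psi_{j,k},\qquad\beta_{j,k}=\int f\psi_{j,k}.$$

Write $\beta_j=(\beta_{j,k})_k$. For $0<s\le s_{\max}$ and $1\le p\le\infty$, the ball $B^s_p(M)$ is defined by
$$\|\beta_j\|_p\le M2^{-j(s+1/2-1/p)},\qquad j\ge0.\tag{3.1}$$
This is a $B^s_{p,\infty}$ ball, so upper bounds over it apply to every $B^s_{p,r}$. We call it a Hölder ball when $p=\infty$. We use the standard inequality (see [10])
$$\Big\|\sum_ke_k\psi_{j,k}\Big\|_\nu\le C2^{j(1/2-1/\nu)}\|e\|_\nu,\qquad1\le\nu\le\infty.\tag{3.2}$$

For a vector $e$, let $e^*_1\ge e^*_2\ge\cdots$ be its ordered absolute values. They satisfy
$$(e+e')^*_K\le e^*_{\lceil K/2\rceil}+e'^*_{\lceil K/2\rceil}.\tag{3.3}$$

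## 4 Estimators

As in [9], put
$$(\mathcal K\psi)_{j,k}(y)=\frac1{2\pi}\int\frac{\overline{\mathcal F\psi_{j,k}(t)}}{\mathcal Fg(t)}e^{-ity}dt.$$
For an interval $I$ of integers, let $\bar\beta_{j,k}(I)$ be the mean of $(\mathcal K\psi)_{j,k}(Y_v)$ over $v\in I$.

Let $j_0$ and $j_1$ be the largest integers with $2^{j_0}\le n^{\gamma/(2(s_{\max}+\delta+\gamma))}$ and $2^{j_1}\le n^{\gamma/(\delta+\gamma)}$. For $j\le j_1$ and $1\le K\le D_j$, set
$$\sigma_{j,K}=2^{j(\delta+\gamma-1/2)}n^{-\gamma}(D_j/K)^{1/\rho},\qquad K_j=\big\lceil D_je^{-\sqrt{\ln n}}\big\rceil,\qquad\ell_n=(\ln n)^\gamma.$$
The construction uses two large constants, an odd integer $B$ and a number $\kappa$.

*Blocks.* The *$b$ blocks* of an interval $I$ are obtained as follows. Take the largest power of two $m$ with $2bm\le\#I$. Cut the first $2bm$ points of $I$ into intervals of length $m$, and keep every other one.

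*Preliminary coefficients.* Let $B'$ be the smallest odd integer above $2\log_2n$. Let $\tilde\beta_{j,k}(I)$ be the median of $\bar\beta_{j,k}$ over the $B'$ blocks of $I$. Let $y_{j,k}(I)$ be the point of
$$[\tilde\beta_{j,k}(I)-z_j,\ \tilde\beta_{j,k}(I)+z_j],\qquad z_j=\kappa\ell_n\sigma_{j,K_j}\mathbb I_{\{j\ge j_0\}},$$
nearest to $\bar\beta_{j,k}(I)$. Finally, $y_{j,k}$ is the median of $y_{j,k}(I)$ over the $B$ blocks $I$ of $\{1,\dots,n\}$.

*Rank thresholding.* Define
$$\lambda_{j,K}=\begin{cases}\kappa^2\sigma_{j,K}&\text{if }j\ge j_0\text{ and }K\ge2BK_j,\\ \kappa^2\ell_n\sigma_{j,K}&\text{otherwise.}\end{cases}$$
Rank the coordinates of $y_j$ by decreasing absolute value, breaking ties by index. Call a rank $K$ *significant* if $(y_j)^*_K>2\lambda_{j,\lceil K/2\rceil}$. If $k$ has rank $K$, put
$$\hat\beta_{j,k}=\operatorname{sign}(y_{j,k})\,(y_j)^*_{K'},$$
where $K'$ is the smallest significant rank with $K'\ge K$. If there is none, put $\hat\beta_{j,k}=0$. Thus a large coefficient which dependence could explain is cut down to the next significant one.

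The estimator is
$$\hat f=\mathbb I_{[-\Omega,\Omega]}\min\Big\{F,\Big(\sum_{j\le j_1}\sum_{k\in\Lambda_j}\hat\beta_{j,k}\psi_{j,k}\Big)_+\Big\}.\tag{4.1}$$
It does not depend on $s$, $p$, $M$ or the loss.

## 5 Upper and lower bounds

Conditions (2.2) and (2.3) are assumed throughout. Let $\mathcal P$ be the set of laws satisfying (1.1), (2.1) and (2.4) with $f\in B^s_p(M)$, where $s\le s_{\max}$. For $1\le\nu\le\infty$, put
$$d=s+\delta+\gamma+\frac1\rho-\frac1p,\qquad\vartheta_0=\frac s{s+\delta+\gamma},\qquad\vartheta_1=\frac{s-1/p+1/\nu}d,$$
$$r_n=\begin{cases}n^{-\gamma\vartheta_0}&\text{if }\vartheta_0<\vartheta_1,\\(\ln n/n)^{\gamma\vartheta_1}&\text{if }\vartheta_1<\vartheta_0,\\(\ln n)^2(\ln n/n)^{\gamma\vartheta_0}&\text{if }\vartheta_0=\vartheta_1.\end{cases}$$

**Theorem 5.1 (Upper bound).** *Choose $B$ and then $\kappa$ large enough, depending only on $a,A,F,\Omega,g,s_{\max}$ and the wavelets. Suppose that $s>1/p$ or $p\ge\nu$. Then there is $C>0$ such that, for large $n$,*
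$$\sup_{\mathcal P}\mathbb P\big(\|\hat f-f\|_\nu>Cr_n\big)\le Cn^{-a},\qquad\sup_{\mathcal P}\mathbb E\|\hat f-f\|_\nu^2\le C(r_n^2+n^{-a}).$$

**Theorem 5.2 (Lower bounds).** *Let $F$ and $M$ be large enough. If $a>1$, suppose that (2.3) holds for all $\ell\le\lceil\delta\rceil+1$. Given $b>0$, there is $c>0$ such that, for large $n$, every estimator $\tilde f$ satisfies the following.*

*(i) $\sup_{\mathcal P}\mathbb P(\|\tilde f-f\|_\nu\ge cn^{-\gamma\vartheta_0})\ge c$. If $s>1/p$, the same holds with $\vartheta_1$ in place of $\vartheta_0$.*

*(ii) If $s>1/p$, then $\sup_{\mathcal P}\mathbb P(\|\tilde f-f\|_\nu\ge c(\ln n/n)^{\gamma\vartheta_1})>n^{-b}$.*

*(iii) $\sup_{\mathcal P}\mathbb P(\|\tilde f-f\|_\nu\ge c)\ge cn^{-a}$.*

*If $a\le1$, these bounds remain true when (2.5) is imposed with a large enough constant.*

Under these assumptions, let $s>1/p$, $\vartheta_0\ne\vartheta_1$ and $0<b<a$. Then $r_n$, including its logarithm, is the order of the smallest error that can be guaranteed with probability $1-n^{-b}$. By (iii), the failure probability $n^{-a}$ cannot be improved in order.

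**Corollary 5.1 (MISE).** *Let $\hat f$ be as in Theorem 5.1.*

*(a) Let $a\ge1$, let $p\ge2$ or $s>1/p$, and let $s(1-1/a)>(2\delta+1)(1/p-1/2)$. Then*
$$\sup_{\mathcal P}\mathbb E\|\hat f-f\|_2^2\le Cn^{-2s/(2s+2\delta+1)}.$$
*For $a=2$ this covers $\{p\ge2,\ s>0\}$ and $\{1\le p<2,\ s>(2\delta+1)/p\}$, up to $s_{\max}$.*

*(b) Let $a<1$, $p=\infty$ and $2\gamma\vartheta_0\ne a$. Then*
$$\sup_{\mathcal P}\mathbb E\|\hat f-f\|_2^2\le C\big(n^{-2as/((1+a)(s+\delta)+a)}+n^{-a}\big).$$
*For large $F$ and $M$, this is the minimax order.*

Exponential mixing implies (2.4) with $a=2$. Hence (a) improves both the assumptions and the rate of [3, Theorem 5.2].

Theorem 5.1 applies in particular to independent processes $(X_v)$ and $(\epsilon_v)$. The proofs of (iii), and of the first bound in (i) for $a>1$, use only such processes. The other constructions for Theorem 5.2 do not. The next result partly fills this gap.

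**Theorem 5.3 (Independent processes).** *Let $g(x)=e^{-|x|/2}|_{x\mapsto2x}/2=e^{-|x|}/2$ and $a<1$. Let $F$, $M$ and the constant in (2.5) be large enough. Let $\mathcal P'\subset\mathcal P$ consist of the laws satisfying (2.5) under which $(X_v)$ and $(\epsilon_v)$ are independent processes. For every $\eta>0$ and large $n$, every estimator satisfies*
$$\sup_{\mathcal P'}\mathbb P\big(\|\tilde f-f\|_\nu\ge n^{-\gamma s/(s+2)-\eta}\big)\ge1/4.$$

This rules out the i.i.d. rate $n^{-s/(2s+5)}$ when $a<(s+2)/(s+3)$. If Theorem 5.1 applies with $\vartheta_0<\vartheta_1$, the optimal exponent in probability over $\mathcal P'$ lies between $\gamma s/(s+2+\gamma)$ and $\gamma s/(s+2)$. We do not determine it.

## 6 Proofs

The symbols $\lesssim$ and $\asymp$, and the constants $c$ and $C$, are uniform in $n,j,k,K$ and over $\mathcal P$. We take $n$ large. A *dyadic* integer is a power of two.

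### 6.1 Auxiliary results

Part (a) of the first lemma is essentially [9, Lemma 6].

**Lemma 6.1.** *(a) The function $(\mathcal K\psi)_{j,k}$ is real, $\mathbb E(\mathcal K\psi)_{j,k}(Y_0)=\beta_{j,k}$, and*
$$|(\mathcal K\psi)_{j,k}(y)|\lesssim2^{j(\delta+1/2)}(1+|2^jy-k|)^{-2}.$$
*(b) Suppose that (2.3) holds up to order $\ell_0\in[2,\delta+2]$. Then $U_k=g\star\psi(2^j\cdot-k)$ satisfies*
$$|U_k(y)|\lesssim2^{-j\delta}(1+|2^jy-k|)^{-\ell_0},\qquad\|U_k\|_1\asymp2^{-j(\delta+1)}.$$

**Proof.** The substitution $t\mapsto-t$ shows that the function is real. Its mean follows from $\mathbb Ee^{-itY_0}=\mathcal Ff(t)\mathcal Fg(t)$ and Parseval's identity. With $x=2^jy-k$,
$$(\mathcal K\psi)_{j,k}(y)=\frac{2^{j/2}}{2\pi}\int\frac{\overline{\mathcal F\psi(u)}}{\mathcal Fg(2^ju)}e^{-iux}du,\qquad U_k(y)=\frac1{2\pi}\int\mathcal F\psi(u)\mathcal Fg(2^ju)e^{iux}du.$$
By (2.2) and (2.3),
$$\Big|\partial_u^\ell\frac1{\mathcal Fg(2^ju)}\Big|\lesssim2^{j\delta}(1+|u|)^\delta|u|^{-\ell},\qquad|\partial_u^\ell\mathcal Fg(2^ju)|\lesssim2^{-j\delta}|u|^{-\delta-\ell}.$$
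Also $|(\mathcal F\psi)^{(i)}(u)|\lesssim\min\{|u|^{N-i},|u|^{-N}\}$. Integration by parts gives both pointwise bounds. The translates of $\phi$ occur only at $j=0$, where the derivatives of $1/\mathcal Fg$ are $O((1+|u|)^\delta)$ and no vanishing moment is needed. Finally, $\|U_k\|_1\ge\sup|\mathcal FU_k|\gtrsim2^{-j(\delta+1)}$ by (2.2). □

For complex variables we write $\operatorname{Cov}(U,V)=\mathbb EUV-\mathbb EU\,\mathbb EV$. The next lemma is the Hilbert space covariance inequality of [7].

**Lemma 6.2.** *Let $U,V$ be random vectors in $\mathbb C^D$, measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$. If $\|U\|_2\le u$ and $\|V\|_2\le v$, then $\sum_k|\operatorname{Cov}(U_k,V_k)|\le C\alpha uv$, with $C$ absolute.*

**Proof.** Multiplying each $U_k$ by a unimodular constant removes the absolute values. By approximation, we may take $U$ and $V$ finitely valued. The matrix $\mathbb P(U=x,V=y)-\mathbb P(U=x)\mathbb P(V=y)$ has norm at most $4\alpha$ as a real bilinear form on $\ell^\infty\times\ell^\infty$. Apply Grothendieck's inequality to the real and imaginary parts. □

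**Lemma 6.3.** *Let $W_v=(W_{v,k})_k$ be a fixed finite-dimensional real function of $Y_v$, with $\|W_v\|_\infty\le1$ and $\|W_v\|_1\le J$. Put*
$$S_k(m)=\sum_{v=1}^mW_{v,k},\qquad\Gamma_{k,m}(t)=\mathbb Ee^{itS_k(m)}.$$
*For dyadic $m\le m'$ and $t>0$,*
$$\sum_k\big|\Gamma_{k,m'}(t)-\Gamma_{k,m}(t)^{m'/m}\big|\le CJm'Q(t,m),\qquad Q(t,m)=\sum_{l\text{ dyadic}}\frac{\alpha_l\min\{tl,t^2l^2\}}{\max\{l,m\}},$$
*with $C$ absolute.*

**Proof.** Put $e(l)=\min\{tl,t^2l^2\}$, so that $2e(l)\le e(2l)\le4e(l)$. Fix a dyadic $h$. For $0\le l\le h$, let
$$S^-_l=\sum_{v=1-h}^{-l}W_v,\qquad S^+_l=\sum_{v=l+1}^hW_v.$$
For dyadic $l\le h$, define coordinatewise
$$V^\pm_l=\exp(itS^\pm_{\lfloor l/2\rfloor})-\exp(itS^\pm_l).$$
Since $S^\pm_h=0$, we have $\sum_lV_l^\pm=\exp(itS^\pm_0)-1$.

The vector $S^\pm_{\lfloor l/2\rfloor}-S^\pm_l$ has supremum norm at most $l$ and $\ell^1$ norm at most $Jl$. Hence
$$\|V^\pm_l\|_2^2\le\min\{2,tl\}\,tJl\le2Je(l).$$
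The observations entering $V^-_l$ and $V^+_{l'}$ are at distance at least $\lceil\max\{l,l'\}/2\rceil$. By stationarity and Lemma 6.2,
$$\sum_k|\Gamma_{k,2h}-\Gamma_{k,h}^2|\le CJ\sum_{l,l'\le h}\alpha_{\lceil\max\{l,l'\}/2\rceil}\sqrt{e(l)e(l')}\le CJ\sum_{l\le h}\alpha_le(l),$$
where the sums run over dyadic integers.

On the unit disc, $|z^r-z'^r|\le r|z-z'|$. Telescoping over $h=m,2m,\dots,m'/2$ therefore bounds the left side of the lemma by
$$CJ\sum_{h\ge m}\frac{m'}h\sum_{l\le h}\alpha_le(l).$$
Exchanging the two sums completes the proof. □

The function $Q$ increases with $t$, and (2.4) gives
$$\begin{aligned}a\le1:&\quad Q(t,1)\lesssim t^\rho,\qquad Q(t,m)\lesssim t^\rho(tm)^{-a/2};\\ a>1:&\quad Q(t,m)\lesssim t^2m^{1-\min\{a,3/2\}}.\end{aligned}\tag{6.1}$$
For the first bound, split the sum at $l=1/t$; when $a=1$, use $\sum_{l\text{ dyadic}}l\alpha_l\le2A$. For the second, use $e(l)\le(tl)^{1+a/2}$. For the third, use $e(l)\le t^2l^2$.

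We now fix a level $j$, write $D=D_j$, and take
$$W_{v,k}=c\,2^{-j(\delta+1/2)}\big((\mathcal K\psi)_{j,k}(Y_v)-\beta_{j,k}\big).$$
By Lemma 6.1 and $q\le F$, a small $c$ gives $\|W_v\|_1\le1$ and $\mathbb E|W_{v,k}|\lesssim1/D$. Lemma 6.2, in dimensions $D$ and $1$, shows that for deterministic $u\in\mathbb C^D$ with $\|u\|_\infty\le1$,
$$\mathbb E\|S(m)\|_2^2+\mathbb E\Big|\sum_ku_kS_k(m)\Big|^2\lesssim m\sum_{l<m}\alpha_l\lesssim m^{2-\min\{a,1\}}.\tag{6.2}$$
Put $T(m,K)=(m/D)^{1-\gamma}(D/K)^{1/\rho}$. This equals $(m/K)^{1/\rho}$ if $a\le1$. In all cases,
$$2^{j(\delta+1/2)}T(m,K)/m\asymp(n/m)^\gamma\sigma_{j,K}.\tag{6.3}$$

For an integer $R\ge1$, let $\chi_R(y)=\int_0^1(1-\cos ty)^Rdt$. Then
$$\mathbb I_{\{|y|\ge1\}}\lesssim\chi_R(y)\lesssim\min\{1,y^{2R}\}.\tag{6.4}$$
The left inequality holds because $\chi_R(y)\ge(1-\sin y/y)^R$ by Jensen's inequality.

**Proposition 6.1.** *Let $m$ be dyadic, and let $x_k$ be the smallest $x\ge0$ with $\mathbb P(|S_k(m)|>x)\le1/8$. Then $x^*_K\lesssim T(m,K)$ for $1\le K\le D$. Moreover,*
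$$\sum_k\mathbb E\chi_1(S_k(m)/x)\lesssim mx^{-\rho}\quad\text{for all }x>0,\qquad\text{if }a\le1,\tag{6.5}$$
$$\big((\mathbb ES_k(m)^2)_k\big)^*_K\lesssim T(m,K)^2,\qquad\text{if }a>1.\tag{6.6}$$

**Proof.** Let $a\le1$. Since $W_v$ is centred, $\sum_k|1-\Gamma_{k,1}(t)|\lesssim\min\{t,t^2\}\le t^\rho$. Lemma 6.3 and (6.1) then give $\sum_k|1-\Gamma_{k,m}(t)|\lesssim mt^\rho$. Averaging over $t\in(0,1/x)$ yields (6.5). By (6.4), at most $Cmx^{-\rho}$ of the $x_k$ exceed $x$, which proves the bound on $x_K^*$.

Let $a>1$. We have $|\operatorname{Cov}(W_{0,k},W_{l,k})|\lesssim1/D$. Together with Lemma 6.2, this bounds the sum of any $K$ of the variances by
$$Cm\sum_{l\ge0}\min\{\alpha_l,K/D\}\lesssim m(K/D)^{1-1/a}=KT(m,K)^2.$$
This is (6.6), and Chebyshev's inequality gives the bound on $x^*_K$. □

Proposition 6.1 only gives events of constant probability. To avoid a logarithm, we show that the number of large coordinates concentrates.

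**Proposition 6.2.** *Let $n'\asymp n$ be dyadic and $j_0\le j\le j_1$. There are $C_1,c>0$, with $c$ depending only on $a,\delta,s_{\max}$, such that*
$$\mathbb P\big(S(n')^*_K>C_1T(n',K)\big)\lesssim(D/K)^2n^{-c},\qquad1\le K\le D.$$

**Proof.** Put $T=T(n',D)$. Then $n'T^{-\min\{\rho,2\}}=D$, $n^c\lesssim D\lesssim n^{1/3}$ and $T\gtrsim n^{1/3}$. Choose an integer $R$ and a dyadic $m\le n'$ by
$$R=1,\quad m\asymp TD^{1/4}\quad\text{if }a\le1;\qquad R=\lfloor a\rfloor+1,\quad m\asymp T^{1/2}\quad\text{if }a>1.$$
By (6.1), $n'Q(t,m)\lesssim Dn^{-c}$ for $0<t\le R/T$. Let $S'$ be a sum of $n'/m$ independent copies of the vector $S(m)$. For such $t$, put
$$G(t)=\sum_ke^{itS_k(n')},\qquad G'(t)=\sum_ke^{itS'_k}.$$

*Comparison of moments.* Lemma 6.3 gives $|\mathbb EG-\mathbb EG'|\lesssim Dn^{-c}$. Now apply it to the vector $(W_{v,k}-W_{v,k'})_{k,k'}$, which has supremum norm at most $1$ and $\ell^1$ norm at most $2D$. This gives
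$$\big|\mathbb E|G|^2-\mathbb E|G'|^2\big|\lesssim D^2n^{-c}.$$

*Variance of $G'$.* Deleting one copy $\xi$ of $S(m)$ changes $G'$ by $\sum_ku_k(e^{it\xi_k}-1)$, where $|u_k|=1$ and $u$ is independent of $\xi$. Since $\|\xi\|_1\le m$, this change has modulus at most
$$t\Big|\sum_ku_k\xi_k\Big|+\min\{t^2\|\xi\|_2^2,\,2tm\}.$$
The Efron–Stein inequality and (6.2) give
$$\mathbb E|G'-\mathbb EG'|^2\lesssim n't^2m^{1-\min\{a,1\}}(1+tm)\lesssim D^{3/2}.$$
Expanding the square and using the two moment comparisons, we obtain
$$\mathbb E|G(t)-\mathbb EG'(t)|^2\lesssim D^2n^{-c}.\tag{6.7}$$

*Counting.* Let $x=C_1T(n',K)\ge T$, and put
$$H=\sum_k\chi_R(S_k(n')/x),\qquad H'=\sum_k\chi_R(S'_k/x).$$
The function $(1-\cos z)^R$ is a linear combination of $1,\cos z,\dots,\cos Rz$. Hence (6.7) and Minkowski's inequality give $\mathbb E|H-\mathbb EH'|^2\lesssim D^2n^{-c}$.

If $a\le1$, put $\bar H=\mathbb EH$. Then $\bar H\lesssim C_1^{-\rho}K$ by (6.5).

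If $a>1$, put $\bar H=\mathbb EH'$ and $v_k=\mathbb E(S'_k)^2$. By (6.6) and (6.2),
$$v^*_i\lesssim T(n',K)^2(K/i)^{1/a},\qquad\sum_kv_k\lesssim n'.$$
Rosenthal's inequality gives $\mathbb E|S'_k|^{2R}\lesssim v_k^R+m^{2R-2}v_k$. Since $R>a$, (6.4) yields
$$\bar H\lesssim\sum_{i\ge1}\min\big\{1,(C_1^{-\rho}K/i)^{R/a}\big\}+D(m/T)^{2R-2}\lesssim C_1^{-\rho}K+Dn^{-c}.$$

In both cases $\mathbb E|H-\bar H|^2\lesssim D^2n^{-c}$. On $\{S(n')^*_K>x\}$ we have $H\ge c'K$ by (6.4). We may assume $K\ge Dn^{-c/2}$, since the claim is otherwise trivial. A large $C_1$ then gives $\bar H\le c'K/2$, and Chebyshev's inequality concludes. □

**Proposition 6.3.** *For $B$ and then $\kappa$ large enough, with probability at least $1-Cn^{-a}$,*
$$(y_j-\beta_j)^*_K\le\lambda_{j,K}\qquad\text{for all }j\le j_1\text{ and }K\le D_j.\tag{6.8}$$

**Proof.** Consider $b$ events, each of probability at most $p_0$, determined by successive blocks at mutual distance at least $m$. For each such event $E$,
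$$\mathbb E\big|\mathbb P(E\mid\text{earlier blocks})-\mathbb P(E)\big|\le2\alpha_m.$$
So the joint law of the indicators is within $2b\alpha_m$ of the product law in total variation. Consequently,
$$\mathbb P(\text{at least half of the events occur})\le(4p_0)^{b/2}+2b\alpha_m.\tag{6.9}$$

Let $I$ be one of the $B$ blocks of $\{1,\dots,n\}$. Its length $n'\asymp n$ is dyadic. Call $I$ *good* if
$$(\tilde\beta_j(I)-\beta_j)^*_K\le C_2\ell_n\sigma_{j,K}\qquad(j\le j_1,\ K\ge1),\tag{6.10}$$
$$(\bar\beta_j(I)-\beta_j)^*_K\le C_2\sigma_{j,K}\qquad(j_0\le j\le j_1,\ K\ge K_j).\tag{6.11}$$

The $B'$ blocks of $I$ have length $m\asymp n/\ln n$. For each $(j,k)$, apply (6.9) to the events that the block sums exceed $x_k$ in absolute value. By Proposition 6.1 and (6.3), for large $C_2$, (6.10) fails with probability at most
$$C2^{j_1}\big(n^{-1}+(\ln n)^{1+a}n^{-a}\big)\lesssim n^{-c}.$$
Here we used $\gamma/(\delta+\gamma)\le\gamma/(1+\gamma)<\min\{a,1\}$.

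For (6.11), apply Proposition 6.2 at $K=K_j,2K_j,4K_j,\dots$, and use monotonicity for the other ranks. The failure probability is at most $C(\ln n)^2e^{2\sqrt{\ln n}}n^{-c}$.

Thus $I$ is bad with probability $O(n^{-c'})$, where $c'$ does not depend on $B$. Take $B\ge2a/c'$. By (6.9), more than half of the $B$ blocks are good with probability at least $1-Cn^{-a}$. We work on this event and take $\kappa\ge C_2$.

Let $I$ be good. Since $|y_{j,k}(I)-\tilde\beta_{j,k}(I)|\le z_j$, (6.10) gives
$$(y_j(I)-\beta_j)^*_K\le C\kappa\ell_n\sigma_{j,K}\qquad\text{if }j<j_0\text{ or }K\le2K_j.$$
Now let $j\ge j_0$. By (6.10), for all but fewer than $K_j$ indices, $\beta_{j,k}$ lies in the interval defining $y_{j,k}(I)$. For these indices, $|y_{j,k}(I)-\beta_{j,k}|\le|\bar\beta_{j,k}(I)-\beta_{j,k}|$. Hence, by (6.11),
$$(y_j(I)-\beta_j)^*_K\le C_2\sigma_{j,K-K_j}\le C\sigma_{j,K}\qquad\text{if }K\ge2K_j.$$

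Each median $y_{j,k}$ lies between two values from good blocks. By the pigeonhole principle,
$$(y_j-\beta_j)^*_K\le\max_{I\text{ good}}(y_j(I)-\beta_j)^*_{\lceil K/B\rceil}.$$
Since $\sigma_{j,\lceil K/B\rceil}\le B\sigma_{j,K}$, (6.8) follows for large $\kappa$. □

**Proposition 6.4.** *On the event (6.8), for all $j\le j_1$ and $K\le D_j$,*
$$(\hat\beta_j-\beta_j)^*_K\le3\min\big\{\lambda_{j,\lceil K/4\rceil},(\beta_j)^*_{\lceil K/4\rceil}\big\}.$$

**Proof.** We drop the index $j$; note that $\lambda_K$ is nonincreasing. Let $k$ have rank $K$. If $K$ is significant, then $\hat\beta_k=y_k$. Otherwise $|\hat\beta_k-y_k|\le y^*_K\le2\lambda_{\lceil K/2\rceil}$. Hence $(\hat\beta-y)^*_K\le2\lambda_{\lceil K/2\rceil}$. With (3.3) and (6.8), this gives the bound by $3\lambda_{\lceil K/4\rceil}$.

If $K'\ge K$ is significant, then
$$y^*_{K'}\le\beta^*_{\lceil K'/2\rceil}+\lambda_{\lceil K'/2\rceil}\le\beta^*_{\lceil K/2\rceil}+y^*_{K'}/2.$$
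Hence $\hat\beta^*_K\le2\beta^*_{\lceil K/2\rceil}$, and (3.3) gives the other bound. □

The lower bounds use the following processes. Let $\mu$ be a probability on a state space with a distinguished state $0$. Put $\bar\mu=1-\mu(\{0\})$ and let $L\ge1$. The *$(\mu,L)$-chain* $(Z_v)$ is the stationary Markov chain which, at each step, is redrawn from $\mu$ with probability $1/L$ and otherwise stays put. Given the chain, the $Y_v$ are independent, and $Y_v$ is *emitted* from a law depending only on $Z_v$.

**Lemma 6.4.** *This process satisfies $\alpha_m\le\bar\mu(1-1/L)^m$. So there is $c_*=c_*(a,A)$ such that (2.4) holds whenever $L=1$ or $\bar\mu L^a\le c_*$. For two laws $\mu,\mu'$ with the same $L$ and the same emissions, the Kullback divergence between the laws of $(Y_1,\dots,Y_n)$ is at most $(1+n/L)\mathrm{KL}(\mu,\mu')$.*

**Proof.** For $E,E'$ as in the definition of $\alpha_m$, put $u(z)=\mathbb P(E\mid Z_0=z)$ and $w(z)=\mathbb P(E'\mid Z_m=z)$. By the Markov property,
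$$\operatorname{Cov}(\mathbb I_E,\mathbb I_{E'})=\operatorname{Cov}(u(Z_0),w(Z_m))=(1-1/L)^m\operatorname{Cov}_\mu(u,w).$$
Moreover, $\operatorname{Var}_\mu u\le\int(u-u(0))^2d\mu\le\bar\mu$, and likewise for $w$.

The redrawing times have the same law under $\mu$ and $\mu'$. Given these times, the sample is a fixed randomization of independent draws, whose mean number is at most $1+n/L$. The last claim follows by data processing. □

### 6.2 Proofs of the main results

**Proof of Theorem 5.1.** We work on the event (6.8). The truncation in (4.1) can only reduce the error.

*Levels above $j_1$.* By (3.1) and (3.2), they contribute at most $Cn^{-\gamma s'/(\delta+\gamma)}$, where $s'=s-(1/p-1/\nu)_+>0$. If $p\ge\nu$, then $s'/(\delta+\gamma)\ge\vartheta_0$. Otherwise $s>1/p$, and $s'/(\delta+\gamma)\ge\vartheta_1$. In both cases the contribution is $O(r_n)$.

*Levels up to $j_1$.* By (3.2) and Proposition 6.4, they contribute at most a constant times
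$$\sum_{j\le j_1}\ \sum_{K\le D_j\text{ dyadic}}E_{j,K},\qquad E_{j,K}=2^{j(1/2-1/\nu)}K^{1/\nu}\min\{\lambda_{j,K},(\beta_j)^*_K\}.$$
Write $x=K2^{-j}$ and $\lambda_{j,K}=\kappa^2\ell_{j,K}\sigma_{j,K}$, with $\ell_{j,K}\in\{1,\ell_n\}$. We have $(\beta_j)^*_K\le K^{-1/p}\|\beta_j\|_p$. So, for every $\vartheta\in[0,1]$,
$$E_{j,K}\lesssim x^{1/\nu}\min\big\{\ell_{j,K}n^{-\gamma}2^{j(\delta+\gamma)}x^{-1/\rho},\ 2^{-js}x^{-1/p}\big\}\le(\ell_{j,K}n^{-\gamma})^\vartheta\,2^{j\Psi(\vartheta)}x^{\Phi(\vartheta)},\tag{6.12}$$
where
$$\Psi(\vartheta)=(s+\delta+\gamma)(\vartheta-\vartheta_0),\qquad\Phi(\vartheta)=\frac1\nu-\frac\vartheta\rho-\frac{1-\vartheta}p.$$
A direct computation gives
$$\Psi(\vartheta)-\Phi(\vartheta)=d(\vartheta-\vartheta_1),\qquad d>0.\tag{6.13}$$

*Case $\vartheta_0<\vartheta_1$.* Here $\Phi(\vartheta_0)>0$. Define the real number $j_*$ by $2^{j_*(s+\delta+\gamma)}=n^\gamma$. Apply (6.12) with $\vartheta=\vartheta_0+\eta$ for $j\le j_*$ and $\vartheta=\vartheta_0-\eta$ for $j>j_*$, where $\eta>0$ is small. This gives
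$$E_{j,K}\lesssim\ell_{j,K}\,n^{-\gamma\vartheta_0}2^{-c|j-j_*|}x^c.$$
The terms with $\ell_{j,K}=1$ sum to $O(n^{-\gamma\vartheta_0})$. In the others, either $j<j_0\le j_*/2$ or $x\lesssim e^{-\sqrt{\ln n}}$. Their sum is therefore $o(n^{-\gamma\vartheta_0})$.

*Case $\vartheta_1<\vartheta_0$.* Here $0<\vartheta_1<1$ and $\Phi(\vartheta_1)=\Psi(\vartheta_1)<0$. By (6.13), the bound (6.12) is at most
$$(\ell_nn^{-\gamma})^\vartheta\,2^{jd(\vartheta-\vartheta_1)}K^{\Phi(\vartheta)}.$$
Define $j_*$ by $2^{j_*d}=n^\gamma/\ell_n$, and take $\vartheta=\vartheta_1\pm\eta$ as before. Then $E_{j,K}\lesssim r_n2^{-c|j-j_*|}K^{-c}$, which sums to $O(r_n)$.

*Case $\vartheta_0=\vartheta_1$.* Take $\vartheta=\vartheta_0$ in each of the $O((\ln n)^2)$ terms.

Proposition 6.3 now gives the first claim. The second follows because $\|\hat f-f\|_\nu$ is bounded by a constant. □

**Proof of Theorem 5.2.** Any stationary $(Y_v)$ with marginal density $f\star g$ has the form (1.1). Indeed, given $(Y_v)$, draw the $X_v$ independently from the conditional law of $X$ given $X+\epsilon=Y_v$, where $(X,\epsilon)$ has density $f\otimes g$. So it suffices to construct $(Y_v)$.

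Fix a smooth density $f_0$ supported in $[-\Omega,\Omega]$ and bounded below on $[-\Omega/2,\Omega/2]$. For large $F$ and $M$, we have $f_0\le F/2$ and $f_0\in B^s_p(M/2)$. In the rest of the paper, $q_0$ denotes $f_0\star g$.

*The hypotheses.* Let $j$ be large. Choose $K$ functions $\zeta_k=\psi(2^j\cdot-k)$ with disjoint supports and $|k2^{-j}|\le\Omega/8$. We take either $K\asymp2^j$, or $K=1$ if $s>1/p$. For $\omega\in\{0,1\}^K$, put
$$f_\omega=f_0+h\sum_k\omega_k\zeta_k,\qquad h=c_22^{-js}(K2^{-j})^{-1/p},\qquad u_k=hU_k.$$
Then $h\to0$ as $j\to\infty$. For small $c_2$, each $f_\omega$ is a density in $B^s_p(M)$ satisfying (2.1).

Below we choose functions $b_k\ge2|u_k|$ with $\sum_kb_k\le q_0/2$, and write
$$f_\omega\star g=\Big(q_0-\sum_kb_k\Big)+\sum_k(b_k+\omega_ku_k).$$
State $0$ emits the normalized first term, and the other states carry the second. Since $\int u_k=0$, their total mass $\bar\mu=\sum_k\int b_k$ does not depend on $\omega$. We use Lemma 6.4 with $L=\max\{1,(c_*/\bar\mu)^{1/a}\}$. Two vectors $\omega$ are *neighbours* if they differ in one coordinate.

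*The case $a\le1$.* Take $b_k=2|u_k|$, which is admissible because $\sum_k|\zeta_k|\lesssim f_0$ and $h\to0$. Let $u_k^\pm$ be the positive and negative parts of $u_k$. State $(k,\pm)$ has mass $(2\pm\omega_k)\int u_k^\pm$ and emits the density $u_k^\pm/\int u_k^\pm$. By Lemma 6.1, for neighbours,
$$\bar\mu\lesssim Kh2^{-j(\delta+1)},\qquad\mathrm{KL}(\mu_\omega,\mu_{\omega'})\lesssim h2^{-j(\delta+1)}.$$
The density of $(Y_0,Y_m)$ is at most
$$C+C\sum_k\frac{|u_k(x)u_k(y)|}{\|u_k\|_1}\lesssim1+h2^{j(1-\delta)}\lesssim1.$$
Thus (2.5) holds.

*The case $a>1$.* Let $I=[-\Omega/4,\Omega/4]$. We first check that $\inf_Iq_0>0$. If $g$ vanished near $0$, so would $U_0$, on a fixed neighbourhood, for large $j$. The pointwise bound in Lemma 6.1(b) would then give $\|U_0\|_1\lesssim2^{-j(\delta+2)}$, contradicting the same lemma. Hence $g$ charges $I$, and $\inf_Iq_0>0$.

For small $c_3$ we may therefore take
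$$b_k(y)=c_3\big\{(g\star|\zeta_k|)(y)+(1+|2^jy-k|)^{-2}\mathbb I_I(y)\big\}.$$
The states $(k,y)$ carry the measure $(b_k+\omega_ku_k)(y)\,dy$, and state $(k,y)$ emits the point $y$. Then $\bar\mu\lesssim K2^{-j}$. Use $|U_k|\le g\star|\zeta_k|$ outside $I$, and Lemma 6.1 with $\ell_0=\lceil\delta\rceil+1$. For neighbours,
$$\mathrm{KL}(\mu_\omega,\mu_{\omega'})\le2\int\frac{u_k^2}{b_k}\lesssim h^22^{-j(2\delta+1)}+h^2\int_{I^c}|U_k|\lesssim h^22^{-j(2\delta+1)}.$$

*Proof of (i) and (ii).* In both cases, Lemma 6.4 bounds the divergence between neighbouring sample laws by
$$Ch+Cn\big[h2^{-j(\delta+\gamma)}(K2^{-j})^{1/\rho}\big]^{1/\gamma}.\tag{6.14}$$
When $a>1$ and $K\asymp2^j$, the same bound holds with $L=1$, that is, for i.i.d. data.

Take $K\asymp2^j\asymp n^{\gamma/(s+\delta+\gamma)}$. For small $c_2$, (6.14) is at most $1$. Let $f_{\tilde\omega}$ be a hypothesis nearest to $\tilde f$ in $\mathbb L^\nu$. By Assouad's lemma [16, Theorem 2.12], for some $\omega$ the Hamming distance between $\tilde\omega$ and $\omega$ has mean at least $cK$. As it is at most $K$, it exceeds $cK/2$ with probability at least $c/2$. On this event,
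$$\|\tilde f-f_\omega\|_\nu\ge\tfrac12\|f_{\tilde\omega}-f_\omega\|_\nu\gtrsim2^{-js}\asymp n^{-\gamma\vartheta_0}.$$

Next take $K=1$ and $2^j\asymp(n/w)^{\gamma/d}$, with $w\in\{1,\ln n\}$. The two densities are at distance of order $c_2(w/n)^{\gamma\vartheta_1}$, and (6.14) is at most $o(1)+Cc_2^{1/\gamma}w$. Every test between two laws has an error probability of at least $e^{-\mathrm{KL}}/4$ under one of them [16, Theorem 2.2]. The choice $w=1$ completes (i). The choice $w=\ln n$, with $c_2$ small, gives (ii).

*Proof of (iii).* Fix an admissible density $f_1\ne f_0$ with $f_1\ge f_0/2$. Take a two-state chain with $L=n$ and $\bar\mu=c_*n^{-a}$. Let $X_v$ have density $f_0$ in state $1$, and $(f_1-\bar\mu f_0)/(1-\bar\mu)$ in state $0$. Add independent i.i.d. errors.

The resulting law $\mathbb P_1$ belongs to $\mathcal P$, has signal density $f_1$ and satisfies (2.5). Let $\mathbb P_0$ be the i.i.d. law with signal density $f_0$. On $\sigma(Y_1,\dots,Y_n)$,
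$$\mathbb P_1\ge\bar\mu(1-1/n)^{n-1}\mathbb P_0\ge(\bar\mu/e)\,\mathbb P_0.$$
Put $c=\|f_1-f_0\|_\nu/2$. Then either $\mathbb P_0(\|\tilde f-f_0\|_\nu\ge c)\ge1/2$, or $\mathbb P_1(\|\tilde f-f_1\|_\nu\ge c)\ge\bar\mu/(2e)$. □

**Proof of Corollary 5.1.** Take $\nu=2$. By (6.13), $\vartheta_0<\vartheta_1$ if and only if $\Phi(\vartheta_0)>0$.

For $a\ge1$, this is the condition in (a). If $a=2$ and $s>(2\delta+1)/p$, it holds because $1/(2p)\ge1/p-1/2$.

For $a<1$ and $p=\infty$, we have $\gamma\rho=a$, so $\Phi(\vartheta)$ has the sign of $a-2\gamma\vartheta$. If $2\gamma\vartheta_0<a$, then $r_n=n^{-\gamma\vartheta_0}$. If $2\gamma\vartheta_0>a$, then $\vartheta_1<\vartheta_0$ and $\Phi(\vartheta_1)<0$, so $r_n^2=o(n^{-a})$. This proves the upper bound in (b). The lower bound follows from Theorem 5.2(i) and (iii). □

**Proof of Theorem 5.3.** We give each of the two processes a rare regime which is almost invisible unless the other process is in its own. Let $0<\eta<1/2$ and $\tau=2^{-j(1-\eta)}$. Let $R$ be a large integer, chosen below.

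*The errors.* Let $\Theta$ be smooth, with $\Theta(x)\ge|x|$ and equality for $|x|\ge1$. Put
$$\tilde g(x)=\tfrac12e^{-\tau\Theta(x/\tau)},\qquad e_1=g-\tilde g.$$
Then $0\le e_1\lesssim\tau\mathbb I_{[-\tau,\tau]}$.

Let $k_0$ be smooth and compactly supported, with integral $1$ and vanishing moments of orders $1,\dots,R-1$. Put $e_2=e_1\star2^{j\eta}k_0(2^{j\eta}\cdot)$. For large $j$, $|e_2|\lesssim\tau^22^{j\eta}\mathbb I_{[-1,1]}$. Let $p_2=C\tau^22^{j\eta}=C2^{-j(2-3\eta)}$ with $C$ large. Then
$$g_0=\tilde g+e_2,\qquad g_1=g+\frac{1-p_2}{p_2}(e_1-e_2)$$
are densities, and $(1-p_2)g_0+p_2g_1=g$.

*The signal.* Let $h_0\ne0$ be smooth and supported in $[-\Omega/2,\Omega/2]$. Put
$$\zeta(x)=c\,2^{-jR}\frac{d^R}{dx^R}\big(h_0(x)\cos(2^jx)\big),\qquad p_1=2^{-js}.$$
Then $\int\zeta=0$, $\|\zeta\|_\nu\gtrsim1$ and $\|\zeta^{(i)}\|_\infty\lesssim2^{ji}$. The wavelet coefficients of $\zeta$ at level $i$ are thus $O(2^{-i/2}\min\{1,2^{N(j-i)}\})$. For small $c$, $f_0+\zeta$ is a density and $f_1=f_0+p_1\zeta$ is admissible.

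*The processes.* Let $(\xi_v)$ and $(\xi'_v)$ be independent chains on $\{0,1\}$ as in Lemma 6.4. They have the same $L$, and state $1$ has probabilities $p_1$ and $p_2$ respectively. Given the chains, draw $X_v$ from $f_0+\xi_v\zeta$ and $\epsilon_v$ from $g_{\xi'_v}$, all independently. The two processes are independent and have marginal densities $f_1$ and $g$. The conditional densities of $Y_v$ are bounded, so (2.5) holds.

Taylor's formula for $f_0$, and $R$ integrations by parts, give
$$\|f_0\star(e_1-e_2)\|_1\lesssim\tau^22^{-j\eta R},\qquad\|\zeta\star g_0\|_1\lesssim2^{-jR}\|g_0^{(R)}\|_1\lesssim2^{-j\eta R}.$$
Hence, unless $Z_v=(\xi_v,\xi'_v)$ equals $(1,1)$, the conditional density of $Y_v$ is within $\Delta=C2^{-j\eta R}$ of $q_0$ in $\mathbb L^1$.

Put $L=c_4(p_1p_2)^{-1/a}$. Let $j$ be the smallest integer with $p_1p_2\le c_5n^{-\gamma}$. Then $2^j\asymp n^{\gamma/(s+2-3\eta)}$ and $L\asymp n^{1/(1+a)}$. Fix $R$ so large that $\Delta=O(n^{-2})$.

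*Mixing.* Define $u$ and $w$ as in the proof of Lemma 6.4. Run two copies of $Z$, started from $(1,0)$ and $(0,0)$, with the same redrawings. They merge at the first redrawing of $\xi$, which takes mean time $L$. The probability that $\xi'$ reaches $1$ earlier is at most $p_2$. Coupling the emissions gives the first inequality below, and the second is symmetric:
$$|w(1,0)-w(0,0)|\le p_2+L\Delta,\qquad|w(0,1)-w(0,0)|\le p_1+L\Delta.$$
Therefore
$$\operatorname{Var}w(Z_0)\lesssim p_1p_2+p_1p_2^2+p_2p_1^2+(L\Delta)^2\lesssim p_1p_2.$$
By reversibility, the same holds for $u$. The transition operator of $Z$ has norm $1-1/L$ on centred functions. Hence $\alpha_m\lesssim p_1p_2(1-1/L)^m$, and (2.4) holds for small $c_4$.

*Conclusion.* A visit to $(1,1)$ during $\{1,\dots,n\}$ starts at time $1$ or at a redrawing. So the total variation distance between the law of $(Y_1,\dots,Y_n)$ and $q_0^{\otimes n}$ is at most
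$$p_1p_2(1+2n/L)+n\Delta\le2c_5^{1/\gamma}/c_4+o(1).$$
For small $c_5$ this is at most $1/2$. Every test between the two laws then has an error probability of at least $1/4$ under one of them. On the other hand,
$$\|f_1-f_0\|_\nu\gtrsim2^{-js}\asymp n^{-\gamma s/(s+2-3\eta)}.$$
Since $\eta$ is arbitrarily small, the theorem follows. □
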